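# Optimal Algorithms for Convex Pure Exploration at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure exploration problem, a learner takes noisy linear measurements of an unknown vector until it can name a region that contains the vector. As the error probability $\delta$ tends to zero, the optimal number of measurements is $T^*\log(1/\delta)$, where $T^*$ is the characteristic time of the instance. For fixed $\delta$, the known general guarantees exceed $T^*$ by factors polynomial in the dimension. We close this gap for convex regions. If space is partitioned into $N$ convex regions and the mean responses are bounded, our algorithm uses $O(T^*(\log(N/\delta)+\log\log T^*))$ samples, plus an additive rounding cost. More generally, suppose the regions are polyhedra described by $S$ inequalities in total, and no point lies in more than $k$ of them. Then $\log N$ is replaced by $k\log S$, and we prove that this factor is necessary. The same algorithm can be tuned to attain the exact asymptotic constant.

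## 1 Introduction

Pure exploration is the task of answering a question about an unknown model with as few measurements as possible. For example, a chemist with a list of compounds sorted by price may want the cheapest one whose potency exceeds a target. The potency vectors for which a given compound is the answer form a convex region. Which compounds should be assayed in order to locate that region?

An experimenter who already knew the model, and only had to convince a skeptic, would need about $T^*\log(1/\delta)$ measurements. A learner must also find the answer and the experiment that certifies it. This extra cost does not grow as $\delta\to0$, so asymptotic analyses ignore it, but at $\delta=0.05$ it can dominate. For instance, proving that one of $d$ means is positive requires sampling a single arm, whereas finding that arm can take $d$ times longer.

It has remained open which problems can be solved with about $T^*$ samples at a fixed confidence level. Positive results are tailored to particular questions, such as maximizing a linear score. For general regions, the bound of Chen et al. (2017) exceeds $T^*$ by a factor of at least $d^3$.

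We show that convexity suffices. For any partition into $N$ convex regions, finding the answer costs $O(T^*\log N)$ samples, apart from an unavoidable iterated logarithm and a rounding term. When up to $k$ regions overlap, the cost is multiplied by $k$, and this is tight.

The reason is geometric. If many candidates each sit deep inside their own convex region, and the regions barely overlap, then the *average* of their certifying experiments must distinguish them. We turn this fact into a sampling rule that never needs an accurate estimate of the whole parameter.

### 1.1 Problem statement

Let $\mathcal X\subset\mathbb R^d$ be a finite set of arms that spans $\mathbb R^d$. Pulling $x\in\mathcal X$ returns $y=\langle x,\theta_*\rangle+\eta$, where the noise is i.i.d., centered and 1-sub-Gaussian. Standard multi-armed bandits correspond to $\mathcal X=\{e_1,\dots,e_d\}$.

The learner is given $N$ *cells*
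$$C_i=\{\theta\in\mathbb R^d: h(\theta)>0\text{ for all }h\in H_i\},$$
where $H_i$ is a finite nonempty set of affine functions $h(\theta)=\langle a_h,\theta\rangle-c_h$ with $a_h\ne0$. The *size* of the problem is $S=\sum_i|H_i|$. Its *overlap* $k$ is the largest number of cells with a common point. The cells need not cover $\mathbb R^d$.

An algorithm samples adaptively, stops at a time $\tau$, and returns an index $\hat\imath$. It is *$\delta$-correct* if
$$\mathbb P(\tau<\infty,\ \theta_*\notin C_{\hat\imath})\le\delta\qquad\text{for every }\theta_*\in\mathbb R^d.$$
Our sample complexity bounds assume that $\max_x|\langle x,\theta_*\rangle|\le B$ for a known $B$. Correctness does not use this assumption. We write
$$\nu=1+4B^2,\qquad D=\min\{|\mathcal X|,\ d(d+1)/2+1\}.$$

## 2 Related Works

The characteristic time goes back to Chernoff (1959). Garivier and Kaufmann (2016) attain it asymptotically for best-arm identification, Degenne and Koolen (2019) for problems with several correct answers, and Degenne et al. (2020) for linear bandits. Finite-time analyses of such methods (Degenne et al., 2019; Poiani et al., 2025) contain terms polynomial in the dimension or in further instance-dependent quantities. Simchowitz et al. (2017) and Mason et al. (2020) show that the asymptotic bound can be unattainable at moderate confidence. Finer results are known for individual unstructured problems, including finding the best arm (Aronow et al., 2026) and finding one good arm (Li and Cheung, 2026).

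The closest work is Chen et al. (2017). For standard bandits and arbitrary disjoint regions, they obtain
$$O\big(T^*(\log(1/\delta)+d^3+d\log(1/\Delta))\big),$$
where $\Delta$ is the distance to the nearest other region. For maximizing total weight over $N$ feasible sets, they reduce the overhead to about $\log(1/\Delta)\log N$ and show that $\log N$ is needed. Fiez et al. (2019) and Katz-Samuels et al. (2020) treat maximization in linear bandits. These elimination methods compare answers through differences of scores, which general cells do not have.

We borrow several tools:

- Searching first and verifying afterwards follows Karnin (2016) and Chen et al. (2017).
- Combining inverse propensity scores with a robust mean follows Camilleri et al. (2021).
- Our designs for a fixed answer use proportional fairness (Bell and Cover, 1980; Kelly, 1997).
- Our search uses the capped exponential weights of Warmuth and Kuzmin (2008), the influence function of Catoni (2012), and tests built from closest points of convex sets (Goldenshluger et al., 2015).
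- Paying for the number of decisions rather than the number of models is familiar from the information ratio and exploration by optimization (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2020; Foster et al., 2022).

The main new ingredient is Lemma 2. It is a statistical counterpart of the principle that unambiguous or few certificates yield efficient protocols (Yannakakis, 1991; Karchmer et al., 1994).

## 3 Certifying an Answer

A *design* is a distribution $\lambda$ on $\mathcal X$. Let $A(\lambda)=\sum_x\lambda_xxx^\top$, $\langle u,v\rangle_\lambda=u^\top A(\lambda)v$ and $\|u\|_\lambda^2=\langle u,u\rangle_\lambda$. Define
$$I_\lambda(h)=\min\{\|u\|_\lambda^2:\langle a_h,u\rangle=1\},\qquad \sigma_\lambda(h)=I_\lambda(h)^{-1/2}.$$
Thus $\sigma_\lambda(h)^2=a_h^\top A(\lambda)^+a_h$ if $a_h$ is in the range of $A(\lambda)$, and $\sigma_\lambda(h)=\infty$ otherwise. As an infimum of linear functions, $I_\lambda(h)$ is concave and upper semicontinuous in $\lambda$. Hence $\sigma_\lambda(h)$ is convex and lower semicontinuous.

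With $n$ samples allocated according to $\lambda$, least squares estimates $h(\theta_*)$ with standard error $\sigma_\lambda(h)/\sqrt n$. To certify answer $i$, every such error must be small relative to the slack $h(\theta_*)$. This leads to
$$T_i(\theta)=\min_\lambda\max_{h\in H_i}\frac{2\sigma_\lambda(h)^2}{h(\theta)^2}\quad(\theta\in C_i),\qquad T^*=\min_iT_i(\theta_*),$$
with $T_i(\theta)=\infty$ for $\theta\notin C_i$. When $\sigma_\lambda(h)$ is finite, $|\langle a_h,u\rangle|\le\sigma_\lambda(h)\|u\|_\lambda$. So a design $\lambda$ that witnesses $T_i(\theta)\le T$ satisfies
$$\{\theta':\|\theta'-\theta\|_\lambda^2<2/T\}\subset C_i.\tag{1}$$

**Theorem 1.** *Suppose the noise is $\mathcal N(0,1)$ and $T^*<\infty$. For every $\delta$-correct algorithm and $0<n<T^*\log(1/\delta)$,*
$$\mathbb P(\tau\le n)\le\delta+k\exp\Big(-\big(\sqrt{\log(1/\delta)}-\sqrt{n/T^*}\big)^2\Big).$$
*In particular, $\mathbb E\tau\ge\frac18T^*\log(1/\delta)$ when $\delta\le(4k)^{-4}$, and $\liminf_{\delta\to0}\mathbb E\tau/\log(1/\delta)\ge T^*$.*

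**Remark.** This is essentially the bound of Degenne and Koolen (2019). Appendix B adapts their argument to linear arms.

### 3.1 Algorithm

Fix a candidate $i$ and a guess $T$ for $T_i(\theta_*)$. The optimal design depends on the unknown slacks, so we first estimate them.

Given $n$ arms drawn i.i.d. from a design with $\sigma_\lambda(h)<\infty$, the inverse propensity estimate satisfies
$$\hat h=\frac1n\sum_{l=1}^na_h^\top A(\lambda)^+x_ly_l-c_h,\qquad \mathbb E\hat h=h(\theta_*),\qquad \operatorname{Var}\hat h\le\frac{\nu\,\sigma_\lambda(h)^2}{n}.\tag{2}$$
The variance bound holds because $\mathbb E[y^2\mid x]\le1+B^2\le\nu$.

Algorithm 1 gives an inequality a vote whenever it looks comfortably satisfied, and shifts weight to the inequalities with few votes. Its design minimizes a weighted geometric mean of standard errors. This choice serves most of the weight well, whatever the slacks are.

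> **Algorithm 1: FAIR$(i,T,\varepsilon,\beta)$**
>
> 1. Set $R=\lceil8\log(2S/\beta)\rceil$, $\gamma=(72T)^{-1/2}$, and $v_h=0$ for $h\in H_i$.
> 2. For $t=1,\dots,R$:
>    - Let $w_h\propto e^{-v_h}$ sum to one, and let $\lambda_t$ minimize $\sum_{h\in H_i}w_h\log\sigma_\lambda(h)$.
>    - Draw $\lceil16\nu/\gamma^2\rceil$ samples from $\lambda_t$ and compute the estimates (2).
>    - Add one to $v_h$ for each $h$ with $\hat h\ge2\gamma\sigma_{\lambda_t}(h)$.
> 3. Let $\bar\lambda=\frac1R\sum_t\lambda_t$. Draw $R$ batches of $\lceil16\nu/(\varepsilon\gamma)^2\rceil$ samples from $\bar\lambda$. Let $M_h$ be a median of the $R$ estimates (2).
> 4. Return $L_h=M_h-\frac12\varepsilon\gamma\,\sigma_{\bar\lambda}(h)$ for $h\in H_i$.

The uniform design has a finite objective value in step 2, so all the standard errors used by FAIR are finite.

From the lower bounds $L=(L_h)$ we form
$$\widehat T_i=\min_\lambda\max_{h\in H_i}\frac{2\sigma_\lambda(h)^2}{L_h^2},$$
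with $\widehat T_i=\infty$ if some $L_h\le0$. When $\widehat T_i$ is finite, Carathéodory's theorem gives a minimizer $\hat\lambda$ supported on at most $D$ arms.

The final check, **TEST$(i,L,\varepsilon,\Gamma)$**, pulls each arm $x$ exactly $\lceil\widehat T_i\Gamma\hat\lambda_x\rceil$ times. It computes a least squares estimate $\tilde\theta$ from these samples alone. It accepts if $h(\tilde\theta)>(1-\varepsilon)L_h$ for all $h\in H_i$.

### 3.2 Sample complexity of certification

Throughout, $T\ge1$, $\varepsilon\in(0,1/4]$ and $\beta\in(0,1/2]$.

**Theorem 2.** *FAIR uses $O(\nu\varepsilon^{-2}T\log(2S/\beta))$ samples. If the means are bounded by $B$, then:*

*(a) With probability at least $1-\beta|H_i|/S$, we have $L_h\le h(\theta_*)$ for all $h\in H_i$, and hence $\widehat T_i\ge T_i(\theta_*)$.*

*(b) If $T_i(\theta_*)\le T$, then $\widehat T_i\le T_i(\theta_*)/(1-2\varepsilon)^2$ with probability at least $1-2\beta$.*

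**Lemma 1.** *TEST uses at most $\widehat T_i\Gamma+D$ samples. If $\theta_*\notin C_i$, it accepts with probability at most $e^{-(1-\varepsilon)^2\Gamma}$. If $L_h\le h(\theta_*)$ for all $h\in H_i$, it rejects with probability at most $Se^{-\varepsilon^2\Gamma}$.*

## 4 Finding an Answer

Running FAIR on every cell would cost a factor of $N$. The next lemma shows that a single design can make progress on all the candidates together.

**Lemma 2.** *Let $p$ be a distribution on cells with $p_i\le1/(2k)$ for all $i$. For each $i$ in its support, let $\lambda_i$ witness $T_i(\theta_i)\le T$. Put $\bar\theta=\sum_ip_i\theta_i$ and $\bar\lambda=\sum_ip_i\lambda_i$. Then*
$$\sum_ip_i\|\theta_i-\bar\theta\|_{\bar\lambda}^2\ \ge\ \frac1{2kT}.$$

*Proof.* Let $u_i=\theta_i-\bar\theta$ and $V_j=\sum_ip_i\|u_i\|^2_{\lambda_j}$. The quantity to be bounded is $V=\sum_jp_jV_j$. Draw independent Bernoulli variables $\zeta_i$ with means $q_i=2kp_i\le1$, and set
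$$Z=\bar\theta+\sum_i\zeta_iu_i.$$
Given $\zeta_j=1$, we have $Z-\theta_j=\sum_{i\ne j}\zeta_iu_i$. This sum has mean $-q_ju_j$, because $\sum_iq_iu_i=0$. Therefore
$$\mathbb E\big[\|Z-\theta_j\|^2_{\lambda_j}\mid\zeta_j=1\big]\le q_j^2\|u_j\|_{\lambda_j}^2+\sum_{i\ne j}q_i\|u_i\|_{\lambda_j}^2\le2kV_j.$$
By (1) and Markov's inequality, $\mathbb P(Z\in C_j\mid\zeta_j=1)\ge1-kTV_j$. Since $Z$ lies in at most $k$ cells,
$$k\ge\sum_j\mathbb P(Z\in C_j)\ge\sum_jq_j(1-kTV_j)=2k(1-kTV).$$
Rearranging gives the claim. ∎

The lemma suggests that each sample can reveal about $1/(kT)$ nats about the answer, so that $kT\log N$ samples should suffice. No algorithm can do better in general.

**Theorem 3.** *There are universal constants $c,m_0>0$ with the following property. Let $k\ge1$, let $m\ge m_0$ be even, and let $0<\Delta\le1/200$. There is a problem with $km$ standard arms, $\mathcal N(0,1)$ noise, overlap $k$ and size $S\le k2^{m+1}$ on which every $0.1$-correct algorithm has an instance $\theta_*\in\{\pm\Delta\}^{km}$ with*
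$$T^*\le20/\Delta^2\qquad\text{and}\qquad\mathbb E\tau\ge c\,km/\Delta^2.$$
*In particular, $\mathbb E\tau=\Omega(kT^*\log S)$ when $m\ge\log_2k$.*

### 4.1 Algorithm

For a guess $T$, define the *core* of cell $i$ by
$$\Theta_i=\{\theta:T_i(\theta)\le T,\ \max_x|\langle x,\theta\rangle|\le B\}.$$
The pairs $(\theta,\lambda)$ with means bounded by $B$ and with $h(\theta)\ge\sqrt{2/T}\,\sigma_\lambda(h)$ for all $h\in H_i$ form a compact convex set. The core is a projection of that set, so it is also compact and convex.

Algorithm 2 keeps a score for each cell. It chooses the design that keeps the cores as far apart as possible, measured by the weighted variance of their closest representatives. It then tests each representative against the next observation. Below, $\operatorname{Ent}$ is Shannon entropy and $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$.

> **Algorithm 2: SPREAD$(T,\beta)$**
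>
> 1. Let $J=\{i:\Theta_i\neq\emptyset\}$. If $|J|\le2k$, return $J$.
> 2. Let $\mathcal Q$ be the set of distributions on $J$ with all entries at most $1/(2k)$. Set $z=0\in\mathbb R^J$ and $\kappa=1/(4\nu)$.
> 3. Repeat $\lceil32\nu kT\log(S/\beta)\rceil$ times:
>    - Let $p$ maximize $\langle q,z\rangle+\operatorname{Ent}(q)$ over $q\in\mathcal Q$.
>    - With $u_i=\theta_i-\sum_jp_j\theta_j$, solve
>    $$\max_\lambda\ \min_{(\theta_i)\in\prod_{i\in J}\Theta_i}\ \sum_ip_i\|u_i\|_\lambda^2.\tag{3}$$
>    Let $\lambda$ be a maximizer, and let $(\theta_i)$ be a minimizer for this $\lambda$.
>    - Draw $x\sim\lambda$ and observe $y$.
>    - For each $i\in J$, add to $z_i$ the increment
>    $$s_i=\psi\big(\kappa\langle x,u_i\rangle(y-\langle x,\theta_i\rangle)\big)+\tfrac\kappa8\|u_i\|_\lambda^2.$$
> 4. Return the $2k$ indices with the largest scores.

The full algorithm doubles the guess $T$. It runs TEST only when the estimated cost of the best candidate is within the current guess.

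> **Algorithm 3: COVE$(\delta,\varepsilon)$ (COnvex search and VErification)**
>
> For epochs $r=1,2,\dots$:
>
> 1. Set $\beta_r=\varepsilon/(5r^2)$ and $\Gamma_r=(1-\varepsilon)^{-2}\log(1/\delta)+\varepsilon^{-2}\log(2S/\beta_r)$.
> 2. For each $i$ returned by SPREAD$(2^r,\beta_r)$, run FAIR$(i,2^r,\varepsilon,\beta_r)$ and compute $\widehat T_i$.
> 3. If some $\widehat T_i\le2^r$, take an index $i$ with the smallest $\widehat T_i$ and run TEST$(i,L,\varepsilon,\Gamma_r)$ with its lower bounds $L$. If the test accepts, return $i$.

### 4.2 Theoretical guarantees

**Theorem 4.** *If $\theta_*\in\Theta_i$, then the list returned by SPREAD contains $i$ with probability at least $1-\beta$.*

**Theorem 5.** *For all $\delta\in(0,1)$ and $\varepsilon\in(0,1/4]$, COVE is $\delta$-correct. Suppose that the means are bounded by $B$ and $T^*<\infty$, and let $\bar T=\max\{T^*,e\}$. Then, for a universal constant $c$,*
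$$\mathbb E\tau\ \le\ (T^*+c\,\varepsilon\bar T)\log\frac1\delta\ +\ \frac{c\,\nu}{\varepsilon^2}\,k\bar T\log\frac{S\log\bar T}{\varepsilon}\ +\ cD.$$

For partitions, no polyhedral description has to be assumed.

**Corollary 1.** *Let $C_1,\dots,C_N$, with $N\geq2$, be disjoint nonempty open convex sets whose closures cover $\mathbb R^d$. Under the assumptions of Theorem 5, COVE with $\varepsilon=1/4$ satisfies*
$$\mathbb E\tau=O\Big(\bar T\big(\log(1/\delta)+\nu\log N+\nu\log\log\bar T\big)+D\Big).$$

*Proof.* For $j\ne i$, choose an affine function $h_{ij}$ that is positive on $C_i$ and negative on $C_j$. The open set $\bigcap_{j\ne i}\{h_{ij}>0\}$ contains $C_i$ and misses the closure of every other cell. It therefore lies in the interior of $\overline{C_i}$, which is $C_i$. Theorem 5 now applies with $k=1$ and $S\le N^2$. ∎

**Comparison with the lower bounds.** For constant $B$ and $\varepsilon$, each term in Theorem 5 has a counterpart.

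- The term $T^*\log(1/\delta)$ is necessary on every instance by Theorem 1. Taking $\varepsilon=\min\{1/4,(\log(1/\delta))^{-1/3}\}$ gives $\mathbb E\tau/\log(1/\delta)\to T^*$ under Gaussian noise, so the exact constant is attained too.
- The term $kT^*\log S$ is necessary in the worst case by Theorem 3.
- An iterated logarithm is already necessary for deciding the sign of one Gaussian mean (Farrell, 1964).
- For standard bandits, an additive term of order $D=d$ is necessary. Take the cells $\{\pm\sum_a\theta_a>0\}$ and $\theta_*=(1,\dots,1)$, so that $T^*=2$. An unobserved mean could be arbitrarily negative. Hence an algorithm that stops almost surely must pull each arm with probability at least $1-2\delta$.

**Contrast with existing results.** For convex partitions and bounded means, Corollary 1 replaces the factor $d^3+d\log(1/\Delta)$ of Chen et al. (2017) by $\log N+\log\log\bar T$. It also allows arbitrary linear arms. The dimension enters only through the additive term $D$.

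## 5 Examples

In each example the arms are arbitrary, so the quantities being compared need not be directly measurable. Empty cells are discarded.

**Saddle points and Condorcet winners.** Consider an $n\times n$ zero-sum game whose entries are linear in $\theta_*$. Being a strict saddle point is a conjunction of $2n-2$ linear inequalities, and a game has at most one such point. Thus $k=1$, and the factor $k\log S$ is $O(\log n)$. The same holds for a Condorcet winner when the pairwise advantages are linear in $\theta_*$. Maiti et al. (2024) obtain near-optimal bounds when each entry is a separate arm. Theorem 5 covers every linear structure.

**Best feasible option.** Suppose options $z_1,\dots,z_n$ are sorted by a known preference, and an option is feasible when $\langle z,\theta_*\rangle<\alpha$. The cell of option $i$ says that it is feasible and that every preferred option strictly violates the constraint. Again $k=1$, and $S\le n^2$. Lindner et al. (2022) give an instance-dependent lower bound for this problem and match it in the worst case. Theorem 5 matches it on every instance, up to logarithmic factors and rounding.

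**General-sum games.** An $n\times n$ bimatrix game has at most $n$ strict pure equilibria. When the payoffs are linear in $\theta_*$ and such an equilibrium exists, COVE finds one with $k\log S=O(n\log n)$. Here $T^*$ is the cost of certifying the easiest equilibrium.

## 6 Conclusion

For convex partitions, the characteristic time governs pure exploration at every confidence level, up to logarithmic factors and rounding. For overlapping polyhedra, the worst-case price of not knowing the answer is a factor of order $k\log S$.

## A Limitations

The factor $k\log S$ is optimal over the class of problems, not for each problem. For some maximization problems, the Gaussian width bound of Katz-Samuels et al. (2020) is smaller. The cells in Theorem 3 do not cover the space, so for $k>1$ we leave open whether covering families admit a better bound. We do not claim optimality of the dependence on $B$, of the factor $k$ on the iterated logarithm, or of $D$ for general arms.

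The benchmark $T^*$ is the Gaussian one, for algorithms that are correct on all of $\mathbb R^d$. A promise about $\theta_*$ can lower it. Finally, our algorithms enumerate the cells, and the analysis assumes that their convex and convex-concave programs are solved exactly.

## B Proofs for Certifying an Answer

### B.1 Lower bound

*Proof of Theorem 1.* Fix $i$ with $\theta_*\in C_i$, and fix $T<T^*$ with $n<T\log(1/\delta)$. By the definition of $I_\lambda$,
$$\max_\lambda\inf_{\theta\notin C_i}\tfrac12\|\theta_*-\theta\|_\lambda^2=\max_\lambda\min_{h\in H_i}\tfrac12h(\theta_*)^2I_\lambda(h)=\frac1{T_i(\theta_*)}<\frac1T.$$
The minimax theorem gives a finitely supported distribution $\mu$ on the complement of $C_i$ such that $\mathbb E_{\theta\sim\mu}\langle x,\theta_*-\theta\rangle^2\le2/T$ for every arm $x$.

Pad the run with arbitrary pulls after it stops. The $\mu$-average of the log-likelihood ratios of $\theta_*$ against $\theta$ is
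$$\Lambda=\sum_{t\le n}\mathbb E_{\theta\sim\mu}\Big[\tfrac12\langle x_t,\theta_*-\theta\rangle^2+\langle x_t,\theta_*-\theta\rangle\eta_t\Big].$$
Given the past and $x_t$, each summand is Gaussian with mean at most $1/T$ and variance at most $2/T$. Hence $\mathbb Ee^{s\Lambda}\le e^{s(1+s)n/T}$ for $s>0$.

Let $E=\{\tau\le n,\hat\imath=i\}$. Correctness and Jensen's inequality give
$$\delta\ge\mathbb E_{\theta\sim\mu}\mathbb P_\theta(E)\ge\mathbb E[\mathbf 1_Ee^{-\Lambda}].$$
By Hölder's inequality,
$$\mathbb P(E)\le\big(\mathbb E[\mathbf 1_Ee^{-\Lambda}]\big)^{\frac s{1+s}}\big(\mathbb Ee^{s\Lambda}\big)^{\frac1{1+s}}\le\delta^{\frac s{1+s}}e^{sn/T}.$$
The choice $1+s=\sqrt{T\log(1/\delta)/n}$ makes the right side $\exp(-(\sqrt{\log(1/\delta)}-\sqrt{n/T})^2)$. Let $T\uparrow T^*$, sum over the at most $k$ correct answers, and add $\delta$ for the incorrect ones. The two consequences follow by taking $n=\alpha T^*\log(1/\delta)$, first with $\alpha=1/4$ and then with any fixed $\alpha<1$. ∎

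### B.2 Upper bound

*Proof of Theorem 2.* The sample count is immediate from the algorithm.

**The medians.** Condition on $\bar\lambda$ and put $\rho_h=\frac12\varepsilon\gamma\sigma_{\bar\lambda}(h)$. By (2) and Chebyshev's inequality, each batch estimate misses $h(\theta_*)$ by more than $\rho_h$ with probability at most $1/4$. Hoeffding's inequality then gives
$$\mathbb P\big(|M_h-h(\theta_*)|>\rho_h\big)\le e^{-R/8}\le\beta/(2S).\tag{4}$$
A union bound proves (a). For the rest of the proof, let $\lambda^*$ witness $T_i(\theta_*)\le T$.

**Each design serves most of the weight.** Fix a round $t$ and write $\sigma_h=\sigma_{\lambda_t}(h)$. Compare $\lambda_t$ with $(1-s)\lambda_t+s\lambda^*$. Optimality of $\lambda_t$ and concavity of $I_\lambda(h)$ imply
$$\sum_hw_h\log\Big(1-s+s\frac{I_{\lambda^*}(h)}{I_{\lambda_t}(h)}\Big)\le0\qquad(0\le s<1).$$
Differentiating at $s=0$ gives $\sum_hw_hI_{\lambda^*}(h)\sigma_h^2\le1$. Since $I_{\lambda^*}(h)\ge2/(Th(\theta_*)^2)$, we obtain
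$$\sum_hw_h\frac{\sigma_h^2}{h(\theta_*)^2}\le\frac T2.$$
An inequality with $h(\theta_*)<3\gamma\sigma_h$ has $\sigma_h^2/h(\theta_*)^2>8T$. Such inequalities therefore have total weight at most $1/16$.

By (2), $|\hat h-h(\theta_*)|\ge\gamma\sigma_h$ has conditional probability at most $1/16$. So the expected total weight that receives a vote is at least $7/8$.

**Every inequality gets many votes.** In each round, the potential $\sum_he^{-v_h}$ is multiplied in conditional expectation by at most $1-\frac78(1-e^{-1})<e^{-0.8}$. After $R$ rounds, Markov's inequality gives
$$\mathbb P(\exists h:v_h\le R/2)\le Se^{-0.8R}e^{R/2}=Se^{-0.3R}.$$

**Few votes are false.** Call a vote in round $t$ false if $h(\theta_*)<\gamma\sigma_{\lambda_t}(h)$. Each round gives $h$ a false vote with conditional probability at most $1/16$. The number $f_h$ of false votes therefore satisfies
$$\mathbb Ee^{f_h}\le\big(1+(e-1)/16\big)^R\le e^{0.11R}.$$
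It follows that $\mathbb P(\exists h:f_h\ge R/4)\le Se^{-0.14R}$.

**Conclusion.** Outside an event of probability at most $2Se^{-R/8}\le\beta$, every $h$ has at least $R/4$ rounds in which $h(\theta_*)^2I_{\lambda_t}(h)\ge\gamma^2$. Concavity gives $h(\theta_*)^2I_{\bar\lambda}(h)\ge\gamma^2/4$, which says that $\rho_h\le\varepsilon h(\theta_*)$. Together with (4), this gives $L_h\ge(1-2\varepsilon)h(\theta_*)$ for all $h$ with probability at least $1-2\beta$. Part (b) follows. ∎

*Proof of Lemma 1.* Rounding adds at most one pull for each arm in the support of $\hat\lambda$. The Gram matrix dominates $\widehat T_i\Gamma A(\hat\lambda)$. Hence $h(\tilde\theta)-h(\theta_*)$ is centered and sub-Gaussian with variance proxy at most
$$\frac{\sigma_{\hat\lambda}(h)^2}{\widehat T_i\Gamma}\le\frac{L_h^2}{2\Gamma}.$$
A one-sided deviation of $tL_h$ thus has probability at most $e^{-t^2\Gamma}$. If $\theta_*\notin C_i$, apply this with $t=1-\varepsilon$ to one $h$ with $h(\theta_*)\le0$. For the last claim, take $t=\varepsilon$ and a union bound over $H_i$. ∎

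## C Proofs for Finding an Answer

### C.1 Lower bound

*Proof of Theorem 3.* Chen et al. (2017) obtain a factor $\log N$ from a family of well-separated sets. We use a code whose dual also has large distance, and hide one codeword among $k-1$ decoys.

**The code.** Draw a uniform $(m/2+1)\times m$ matrix over $\mathbb F_2$. At most $2^{0.47m}$ vectors have weight at most $m/10$. By a union bound:

- The probability that some nontrivial combination of rows has weight at most $m/10$ is at most $2^{1-0.03m}$.
- The probability that some nonzero vector of weight at most $m/10$ is orthogonal to the first $m/2$ rows is at most $2^{-0.03m}$.

For large $m$, fix a matrix for which neither event occurs. Let $\mathcal W'$ be its row space, and let $\mathcal W$ be the span of its first $m/2$ rows. View both as sets of sign vectors. Distinct words of $\mathcal W'$ differ in more than $m/10$ places. Moreover, any $\lfloor m/10\rfloor$ coordinates of a uniform word from $\mathcal W$, or from the coset $\mathcal W'\setminus\mathcal W$, are independent and uniform.

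**The problem.** Split $\theta\in\mathbb R^{km}$ into blocks $\theta^1,\dots,\theta^k\in\mathbb R^m$. For $b\in[k]$ and $w\in\mathcal W$, let
$$C_{b,w}=\{\theta:\langle\theta^b,w-w'\rangle>0\text{ for all }w'\in\mathcal W'\setminus\{w\}\}.$$
Cells with the same $b$ are disjoint, so the overlap is $k$. Also $S\le k2^{m+1}$.

Draw $b$ and $w$ uniformly and set $\theta_*^b=\Delta w$. Let the other blocks be $\Delta$ times independent uniform words of $\mathcal W'\setminus\mathcal W$. Then $(b,w)$ is the only correct answer. If $w'$ differs from $w$ in $j$ places, the corresponding slack is $2\Delta j$. Under the uniform design on block $b$, the corresponding $\sigma_\lambda(h)^2$ is $4mj$. Hence
$$T^*\le\max_{j\geq m/10}\frac{2m}{\Delta^2j}\le\frac{20}{\Delta^2}.$$

**Reduction to exact queries.** Put $t_0=\lfloor(200\Delta)^{-2}\rfloor\ge1$ and $n=t_0km/200$. Suppose a $0.1$-correct algorithm has $\mathbb E\tau\le n/10$ on all these instances. When truncated at $n$ samples, it succeeds with probability at least $0.8$.

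Let $P_\pm$ be the laws of $t_0$ samples with mean $\pm\Delta$. By Pinsker's inequality, their total variation distance $\rho$ is at most $\Delta\sqrt{t_0}\le1/200$. We can therefore write $P_\pm=(1-\rho)Q+\rho Q_\pm$ for probability measures $Q,Q_+,Q_-$. The truncated algorithm can be simulated exactly as follows.

- Mark each coordinate independently with probability $\rho$.
- For a marked coordinate, query its sign and draw its first $t_0$ samples from the corresponding $Q_\pm$. For an unmarked coordinate, draw them from $Q$.
- If the algorithm requests more than $t_0$ samples of a coordinate, query its sign and generate the further samples directly.

On every input, the expected number of sign queries is at most $\rho km+n/t_0\le km/100$.

**Few queries do not suffice.** Make the queries one at a time. Say that a block is *opened* when the simulation requests its $(\lfloor m/10\rfloor+1)$-th distinct sign. On every input, at most $k/10$ blocks are opened in expectation.

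Consider a null experiment in which all $k$ blocks are independent uniform words of the coset. Given $b$, the real and null transcripts have the same law until block $b$ is opened. Indeed, the signs revealed from that block are independent and uniform in both experiments, and the other blocks have the same distribution. So the probability of opening block $b$ is the same in both. Averaging over $b$, the special block is opened with probability at most $1/10$.

If it is not opened, then given $b$ and the transcript, $w$ is uniform over at least $2^{m/2-m/10}$ words. The success probability is therefore at most $0.1+2^{-0.4m}<0.8$, a contradiction. Some instance must have $\mathbb E\tau>n/10\ge c\,km/\Delta^2$. ∎

For $k=1$, adding the cells of the words in $\mathcal W'\setminus\mathcal W$ produces a convex partition and leaves the proof unchanged. So the term $\log N$ in Corollary 1 is also necessary.

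### C.2 Upper bound

*Proof of Theorem 4.* Write $i_*$ for the index in the statement. We may assume that $|J|>2k$. Fix one step of the algorithm and condition on the past. The vector $p$ has full support, because $\mathcal Q$ contains the uniform distribution and the entropy has infinite inward slope at a zero coordinate.

**The saddle point.** The objective in (3) is linear in $\lambda$ and convex in $(\theta_i)$, and both domains are compact and convex. By the minimax theorem and Lemma 2, its value satisfies
$$V=\sum_ip_i\|u_i\|_\lambda^2\ge\frac1{2kT}.$$
Put $g_i=\langle u_i,\theta_*-\theta_i\rangle_\lambda$. The gradient of the objective with respect to $\theta_i$ is $2p_iA(\lambda)u_i$. First-order optimality and $\theta_*\in\Theta_{i_*}$ give the first relation below, and $\sum_ip_iu_i=0$ gives the second:
$$g_{i_*}\ge0,\qquad\sum_ip_ig_i=-V.\tag{5}$$

**The increments.** Let $\xi_i=\kappa\langle x,u_i\rangle(y-\langle x,\theta_i\rangle)$ and $b_i=\kappa\|u_i\|_\lambda^2/8$, so that $s_i=\psi(\xi_i)+b_i$. All the parameters involved have means bounded by $B$. Hence $\mathbb E[(y-\langle x,\theta_i\rangle)^2\mid x]\le\nu$, and both $|g_i|$ and $\|u_i\|_\lambda^2$ are at most $4B^2\le\nu$. It follows that
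$$\mathbb E\xi_i=\kappa g_i,\qquad\tfrac12\mathbb E\xi_i^2\le b_i\le\tfrac1{32},\qquad|\kappa g_i|\le\tfrac14.$$
Since $(1+t+t^2/2)(1-t+t^2/2)\ge1$, we have $e^{\pm\psi(t)}\le1\pm t+t^2/2$ for all real $t$. By (5),
$$\mathbb Ee^{-s_{i_*}}\le e^{-b_{i_*}}(1-\kappa g_{i_*}+b_{i_*})\le1.\tag{6}$$
In the other direction, $e^{b_i}\le1+2b_i$ and $0<1+\kappa g_i+b_i\le3/2$. Therefore
$$\mathbb Ee^{s_i}\le e^{b_i}(1+\kappa g_i+b_i)\le1+\kappa g_i+4b_i.$$
Averaging over $i$ and using (5) gives
$$\mathbb E\sum_ip_ie^{s_i}\le1-\frac{\kappa V}2\le\exp\Big(-\frac1{16\nu kT}\Big).\tag{7}$$

**The potential.** Let $\Phi(z)=\max_{q\in\mathcal Q}\{\langle q,z\rangle+\operatorname{Ent}(q)\}$. First-order optimality of $p$ gives, for all $q\in\mathcal Q$,
$$\langle q,z\rangle+\operatorname{Ent}(q)\le\Phi(z)-\mathrm{KL}(q\|p).$$
Add $\langle q,s\rangle$ to both sides and maximize over $q$. The Gibbs variational formula yields
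$$\Phi(z+s)\le\Phi(z)+\log\sum_ip_ie^{s_i}.$$
Initially $\Phi(0)=\log|J|\le\log S$. After $n$ steps, (6) and (7) therefore imply
$$\mathbb Ee^{-z_{i_*}}\le1,\qquad\mathbb Ee^{\Phi(z)}\le S\,e^{-n/(16\nu kT)}.$$

If $i_*$ is not returned, then $z_{i_*}$ is at most the average of the $2k$ largest scores. That average is at most $\Phi(z)$, since the uniform distribution on those indices belongs to $\mathcal Q$. By the Markov and Cauchy–Schwarz inequalities, this event has probability at most
$$\mathbb Ee^{(\Phi(z)-z_{i_*})/2}\le\sqrt S\,e^{-n/(32\nu kT)}\le\beta.\qquad∎$$

*Proof of Theorem 5.*

**Correctness.** Each test uses fresh samples. By Lemma 1, for any $\theta_*\in\mathbb R^d$, epoch $r$ returns a wrong answer with probability at most $e^{-(1-\varepsilon)^2\Gamma_r}\le\delta\beta_r$. These probabilities sum to less than $\delta$.

**Good and bad tests.** Let $i_*$ attain $T^*$, and put $T'=T^*/(1-2\varepsilon)^2\le4T^*$. Call a test of cell $i$ *good* if $\widehat T_i\le T'$ and $L_h\le h(\theta_*)$ for all $h\in H_i$. Call every other test *bad*. By Lemma 1, a good test in epoch $r$ rejects with probability at most $\beta_r$.

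Condition on reaching epoch $r$. By Theorem 2(a), all lower bounds computed in the epoch are valid except with probability $\beta_r$. There are two cases.

- If $2^r<T^*$, valid lower bounds give $\widehat T_i\ge T^*>2^r$ for every listed $i$, so no test is run.
- If $2^r\ge T^*$, Theorems 4 and 2(b) show that $i_*$ is listed and $\widehat T_{i_*}\le T'$, except with probability $3\beta_r$.

In either case, a bad test is run with probability at most $4\beta_r$.

Let $r_0$ be the first $r\ge1$ with $2^r\ge T'$, so that $2^{r_0}\le8\bar T$. In any epoch $r\ge r_0$, a good test is run and accepts except with probability $5\beta_r\le\varepsilon$. Hence
$$\mathbb P(\text{epoch }r\text{ is reached})\le\varepsilon^{(r-r_0)_+}.\tag{8}$$

**Counting samples.** Put $\ell=(1-\varepsilon)^{-2}\log(1/\delta)$ and $\ell_r=\log(2S/\beta_r)$. A test in epoch $r$ has $\widehat T_i\le2^r$, so it uses at most $(\widehat T_i\ell+D)+\varepsilon^{-2}2^r\ell_r$ samples. We count the last term as overhead, together with SPREAD and the at most $2k$ calls to FAIR.

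The overhead of epoch $r$ is $O(\nu\varepsilon^{-2}k2^r\ell_r)$. Use (8), the bound $2\varepsilon\le1/2$, and $\ell_{r_0+j}\le\ell_{r_0}+2\log(1+j)$. The expected total overhead is then
$$O\big(\nu\varepsilon^{-2}k2^{r_0}\ell_{r_0}\big)=O\Big(\nu\varepsilon^{-2}k\bar T\log\frac{S\log\bar T}\varepsilon\Big).$$

At most one test accepts, and each good test accepts with conditional probability at least $1-\varepsilon$. So the expected number of good tests is at most $1/(1-\varepsilon)$. Their remaining expected cost is at most
$$\frac{T'\ell+D}{1-\varepsilon}\le(1+O(\varepsilon))\,T^*\log(1/\delta)+2D.$$

Finally, the remaining expected cost of the bad tests is at most
$$\sum_{r\ge1}4\beta_r\,\varepsilon^{(r-r_0)_+}(2^r\ell+D)=O\big(\varepsilon\bar T\log(1/\delta)+D\big).$$
Adding the three contributions proves the theorem. ∎
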